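\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand\bbeta{\bm{\beta}}
\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\bC{\mathbb{C}}
\newcommand\bB{\mathbb{B}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cK{\mathcal{K}}
\newcommand\cP{\mathcal{P}}
\newcommand\frA{\mathfrak{A}}
\newcommand\frB{\mathfrak{B}}
\newcommand\sfa{\mathsf{a}}
\newcommand\sfb{\mathsf{b}}
\newcommand\im{\mathrm{i}}
\newcommand\re{\operatorname{Re}}
\newcommand\tr{\operatorname{tr}}

\begin{document}

\title[Dynamic programming and the class of strategies]
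{On the role of the class of strategies in the dynamic
programming principle for uniformly nondegenerate stochastic
differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Krylov proved the dynamic programming principle for uniformly
nondegenerate stochastic differential games in bounded domains with
measurable discount rate and running payoff, provided that their
mollifications converge in $L_{d}$ uniformly in the controls. We drop
this condition and keep his other assumptions. For his class of
strategies the principle remains true and, for bounded data, the value
is still determined by the Isaacs equation. The proof uses a
well-ordering of the controls.

One explicit game in the unit disc marks the limits of this result. Its
Isaacs equation is the Laplace equation with zero boundary data. Its
value over measurable strategies is $(1-|x|^{2})/2$ on every probability
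space. Its value over strategies nonanticipating at stopping times
depends on the filtration and, for some filtrations, violates the
dynamic programming principle. If an inaccessible cardinal is
consistent, then its value on the Wiener space over all nonanticipating
strategies cannot be determined in set theory with dependent choice in
place of the axiom of choice.
\end{abstract}

\maketitle

\section{Introduction}

In the theory of stochastic differential games started by Fleming and
Souganidis \cite{FS}, one player chooses a control and the other chooses
a strategy, which is a nonanticipating response to controls. This notion
has several formalizations. In \cite{FS}, \cite{Kr1}, and \cite{Kr2}
nonanticipation is required at nonrandom times, and the response need
not be a measurable function of the control. Buckdahn and Li \cite{BL}
require nonanticipation at all stopping times. Bayraktar and Yao
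\cite{BY} and Cardaliaguet and Rainer \cite{CR} work with measurable
strategies. Under the usual continuity assumptions these approaches lead
to solutions of Isaacs equations, and the choice among them is a matter
of convenience.

Krylov \cite{Kr2}, building on \cite{Kr1}, \cite{Kr12}, and an idea of
\'Swi\c{e}ch \cite{Sw}, treats uniformly nondegenerate games in which
the discount rate $c$ and the running payoff $f$ are only measurable in
$x$. He proves the dynamic programming principle with arbitrary and
randomized stopping times, and shows that games with the same Isaacs
equation have the same value. One condition of uniformity in the
controls remains there. For bounded $D\subset\bR^{d}$, the
mollifications in $x$ have to satisfy
\begin{equation}\label{U}
\big\|\sup_{\alpha,\beta}\big(|f^{\alpha\beta}-(f^{\alpha\beta})
^{(\varepsilon)}|+|c^{\alpha\beta}-(c^{\alpha\beta})^{(\varepsilon)}|
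\big)\big\|_{L_{d}(D)}\to0\quad\text{as }\varepsilon\downarrow0.
\end{equation}
The later article \cite{Kr14}, on independence of the probability space,
assumes equicontinuity of $c$ and $f$. The equation itself needs nothing
of the kind: for bounded $c$ and $f$, uniqueness of $L_{p}$-viscosity
solutions is due to Jensen and \'Swi\c{e}ch \cite{JS}. It is therefore
natural to ask whether \eqref{U} can be dropped.

We show that the answer depends on the class of strategies. For the
class of \cite{Kr2} it can be dropped (Theorem \ref{positive}). For
measurable strategies, and for the strategies of \cite{BL}, it cannot
(Theorems \ref{measurable} and \ref{stopping}). Moreover, the axiom of
choice cannot be weakened to dependent choice in the first of these
results, provided that an inaccessible cardinal is consistent (Theorem
\ref{choice}).

All the negative results come from one game. Its state is a planar
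Wiener process $dx_{t}=\beta_{t}\,dw_{t}$, where $\beta_{t}$ is a complex
number of modulus one. The first player names $\alpha_{t}\in\bZ^{2}$,
and the second pays at the rate
$|\beta_{t}-e^{\im\alpha_{t}\cdot x_{t}}|^{2}/2$ until $x_{t}$ leaves the
unit disc. She sees both $\alpha_{t}$ and $x_{t}$, so it seems that she
need not pay anything. We prove that no measurable strategy guarantees
her an average rate below $1$, which is the rate of a blind guess.

The closest earlier examples known to us are Buckdahn's game of control
against control with no value (see \cite{PZ}) and the examples of
Possama\"{\i}, Touzi, and Zhang \cite{PTZ}, in which an equation without
strong solutions rules out optimal controls. Absence of strong solutions
alone does not affect the value of a game of strategy against control,
since approximate solutions suffice. We know of no earlier example in
which the three classes above give different values.

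Several ideas are borrowed. The obstruction is of the type found by
Tsirelson \cite{Ts75}, and we detect it by comparing copies of a process
with partly resampled randomness, as in \cite{Ts97}. The Galvin--Prikry
theorem \cite{GP} was applied to Borel constructions along the shift by
Kechris, Solecki, and Todorcevic \cite{KST}. The use of Ramsey's theorem
to make averages converge goes back to Brunel and Sucheston \cite{BS}.
Our transfinite constructions of strategies are akin to the
nonanticipative selections of Cardaliaguet and Plaskacz \cite{CP} and to
the prediction rule of Hardin and Taylor \cite{HT}.

We state the results in Section \ref{main}. Sections \ref{aux} and
\ref{est} contain the estimates for the example, and Sections
\ref{secm} and \ref{secs} derive the negative results from them. In
Section \ref{sel} we construct strategies for general games, and in
Section \ref{secp} we use them to prove Theorem \ref{positive}.

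\section{Main results}\label{main}

Let $A$ and $B$ be separable metric spaces, let $d_{1}\geq d$, and let
$D\subset\bR^{d}$ be a bounded domain. The data of a game are a function
$g(x)$ and functions $\sigma^{\alpha\beta}(x)$, $b^{\alpha\beta}(x)$,
$c^{\alpha\beta}(x)$, $f^{\alpha\beta}(x)$ on $A\times B\times\bR^{d}$,
whose values are $d\times d_{1}$ matrices, $d$-vectors, nonnegative
numbers, and real numbers, respectively. Put $a=\sigma\sigma^{*}/2$ and
$$
L^{\alpha\beta}u=\tr(a^{\alpha\beta}D^{2}u)+b^{\alpha\beta}\cdot Du
-c^{\alpha\beta}u,\qquad
H[u]=\sup_{\alpha\in A}\inf_{\beta\in B}
[L^{\alpha\beta}u+f^{\alpha\beta}].
$$
We impose the hypotheses of Theorem 2.1 of \cite{Kr2} other than
\eqref{U}.

\begin{assumption}\label{ass}
(i) The functions $\sigma,b,c,f$ are Borel. For each $x$ they are bounded
on $A\times B$, continuous in $\beta$, and continuous in $\alpha$
uniformly in $\beta$. The function $g$ is bounded and uniformly
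continuous.

(ii) A constant $K_{0}$ bounds $\sigma$, $b$, and their Lipschitz
constants in $x$. The eigenvalues of $a$ lie in $[\delta,\delta^{-1}]$
for a constant $\delta>0$.

(iii) The function
$\sup_{\alpha,\beta}(c^{\alpha\beta}+|f^{\alpha\beta}|)$ is locally in
$L_{d}$.

(iv) Some nonnegative $G\in C(\bar D)\cap C^{2}_{loc}(D)$ vanishes on
$\partial D$ and satisfies $L^{\alpha\beta}G\leq-1$ in $D$ for all
$\alpha,\beta$.
\end{assumption}

By a \emph{basis} we mean a complete probability space with a complete
filtration $\{\cF_{t}\}$ and a $d_{1}$-dimensional
$\{\cF_{t}\}$-Wiener process $w_{t}$. The sets of progressively
measurable processes with values in $A$ and $B$ are $\frA$ and $\frB$.
For processes, ``a.e.'' refers to $dP\,dt$.

\begin{definition}
(i) The class $\bB$ consists of the mappings $\bbeta:\frA\to\frB$ such
that, for each constant $S$,
\begin{equation}\label{na}
\alpha'_{t}=\alpha''_{t}\ \text{ a.e. on }\{t\leq S\}
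\quad\Longrightarrow\quad
\bbeta_{t}(\alpha'_{\cdot})=\bbeta_{t}(\alpha''_{\cdot})
\ \text{ a.e. on }\{t\leq S\}.
\end{equation}

(ii) The class $\bB^{s}$ consists of those $\bbeta\in\bB$ for which
\eqref{na} holds for all bounded stopping times $S$.

(iii) Let $\frA_{0}$ be the set of nonrandom controls, with the topology
of convergence in measure on bounded intervals. We write
$\bbeta\in\bB^{m}$ if $\bbeta\in\bB$ and some function of
$(\alpha_{\cdot},\omega,t)$, measurable with respect to the product of
the Borel $\sigma$-field of $\frA_{0}$ and the progressive
$\sigma$-field, equals $\bbeta_{t}(\alpha_{\cdot})$ a.e. for each
$\alpha_{\cdot}\in\frA_{0}$.
\end{definition}

The class $\bB$ is that of \cite{Kr2}, and $\bB^{s}$ corresponds to
Definition 4.2 of \cite{BL}. The requirement in (iii) is weak, since it
concerns only the responses to nonrandom controls.

Given $\alpha_{\cdot}\in\frA$, $\beta_{\cdot}\in\frB$, and $x$, let
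$$
dx_{t}=\sigma^{\alpha_{t}\beta_{t}}(x_{t})\,dw_{t}
+b^{\alpha_{t}\beta_{t}}(x_{t})\,dt,\quad x_{0}=x,\qquad
\phi_{t}=\int_{0}^{t}c^{\alpha_{s}\beta_{s}}(x_{s})\,ds,
$$
and let $\tau$ be the first exit time of $x_{t}$ from $D$. By Lemma 2.1
of \cite{Kr1}, which rests on Theorem 2.2.1 of \cite{Kr77},
\begin{equation}\label{kr}
E\Big(\int_{0}^{\tau}|\varphi(x_{t})|\,dt\Big)^{n}
\leq N\|\varphi\|_{L_{d}(D)}^{n},\quad n=1,2,
\end{equation}
with $N$ independent of $\varphi$, $x$, and the controls.

Suppose that to each $(\alpha_{\cdot},\beta_{\cdot},x)$ there correspond
a stopping time $\gamma\leq\tau$ and a progressively measurable
$\lambda_{t}\geq0$ with $\psi_{t}:=\int_{0}^{t}\lambda_{s}\,ds<\infty$.
Define
$$
J^{\alpha_{\cdot}\beta_{\cdot}}[u](x)=
E\Big[u(x_{\gamma})e^{-\phi_{\gamma}-\psi_{\gamma}}
+\int_{0}^{\gamma}\big(f^{\alpha_{t}\beta_{t}}+\lambda_{t}u\big)(x_{t})
e^{-\phi_{t}-\psi_{t}}\,dt\Big],
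$$
$$
V[u]=\inf_{\bbeta\in\bB}\sup_{\alpha_{\cdot}\in\frA}
J^{\alpha_{\cdot}\bbeta(\alpha_{\cdot})}[u].
$$
The value function $v$ is $V[g]$ computed with $\gamma=\tau$ and
$\lambda=0$. The dynamic programming principle says that $v=V[v]$ for
all $\gamma$ and $\lambda$. Replacing $\bB$ with $\bB^{m}$ or $\bB^{s}$
we obtain $V^{m},v^{m}$ and $V^{s},v^{s}$. Under \eqref{U} we have
$v=v^{m}=v^{s}$ (see Remark \ref{underU}).

\begin{theorem}\label{positive}
Under Assumption \ref{ass}, on any basis, $v$ is bounded and continuous,
and $v=V[v]$ for all $\gamma$ and $\lambda$. If two games, possibly on
different bases, satisfy Assumption \ref{ass}, have bounded $c$ and $f$,
and have the same $H$, $D$, and $g$, then they have the same $v$.
\end{theorem}

\begin{example}\label{ex}
Take $d=d_{1}=2$ and identify $\bR^{2}$ with $\bC$, keeping the dot for
the real scalar product. Let
$$
D=\{|x|<1\},\qquad A=\bZ^{2},\qquad B=\{\beta\in\bC:|\beta|=1\}.
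$$
Let $\sigma^{\alpha\beta}$ be multiplication by $\beta$, let $b$, $c$,
and $g$ vanish, and let
$$
f^{\alpha\beta}(x)=\tfrac12|\beta-e^{\im\alpha\cdot x}|^{2}
=1-\re\big(\bar\beta e^{\im\alpha\cdot x}\big).
$$
Assumption \ref{ass} holds with $G=(1-|x|^{2})/2$, and
$H[u]=\Delta u/2$. Hence $v\equiv0$ by Theorem \ref{positive}. For any
controls, $x_{t}$ is a Wiener process. Thus the law of $\tau$ does not
depend on the controls, and $E\tau=(1-|x|^{2})/2$ in $D$.
\end{example}

\begin{theorem}\label{measurable}
In Example \ref{ex}, on any basis, $v^{m}(x)=(1-|x|^{2})/2$ in $D$. The
same is true if the first player is restricted to nonrandom controls.
\end{theorem}

\begin{theorem}\label{stopping}
Consider Example \ref{ex}.

(i) If $\{\cF_{t}\}$ is the completed filtration of $w$, then
$v^{s}(x)=(1-|x|^{2})/2$ in $D$.

(ii) For each $T\in[0,\infty)$ there is a basis on which
$v^{s}(x)=E(\tau\wedge T)$. If $T>0$, then on this basis
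$V^{s}[v^{s}]>v^{s}$ in $D$ for $\gamma=\tau\wedge T$ and $\lambda=0$.
\end{theorem}

These three theorems are proved in the usual set theory ZFC. To state the
last one, let ZF$+$DC be the theory in which the axiom of choice is
weakened to dependent choice. Let (RP) be the assertion that, for every
partition of the infinite subsets of an infinite set of natural numbers
into finitely many classes, some infinite set has all its infinite
subsets in one class. Mathias \cite{Ma} proved that ZF$+$DC$+$(RP) holds
in Solovay's model. This theory is therefore consistent if ZFC with an
inaccessible cardinal is.

\begin{theorem}\label{choice}
It is provable in {\rm ZF$+$DC$+$(RP)} that in Example \ref{ex}, with the
completed filtration of $w$, we have $v(x)=(1-|x|^{2})/2$ in $D$. Hence,
if {\rm ZFC} with an inaccessible cardinal is consistent, then the
equality $v(0)=0$ can be neither proved nor refuted in {\rm ZF$+$DC},
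and Theorem \ref{positive} cannot be proved there.
\end{theorem}

\begin{remark}
The value $(1-|x|^{2})/2$ is not explained by a change in the order of
the players. Indeed, $\inf_{\beta}\sup_{\alpha}f^{\alpha\beta}=2$ almost
everywhere, so the other Isaacs equation has the solution $1-|x|^{2}$.
\end{remark}

\section{Auxiliary results}\label{aux}

In Sections \ref{aux}--\ref{secs} we deal with Example \ref{ex}.

\begin{lemma}\label{parts}
Let $y_{t}$ be a real adapted process such that $y_{t}-y_{0}$ is a
continuous martingale with $d\langle y\rangle_{t}\leq R\,dt$, where
$R\geq1$. Let $q_{t}$ be a bounded progressively measurable complex
process with $|\int_{0}^{t}q_{u}\,du|\leq\varepsilon$ for all $t$. Then
for any stopping time $\gamma$ with $E\gamma\leq1$
$$
E\Big|\int_{0}^{\gamma}q_{t}e^{\im y_{t}}\,dt\Big|\leq3R\varepsilon.
$$
\end{lemma}

Proof. Put $Q_{t}=\int_{0}^{t}q_{u}\,du$. By It\^o's formula the integral
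equals
$$
Q_{\gamma}e^{\im y_{\gamma}}-\im\int_{0}^{\gamma}Q_{t}e^{\im y_{t}}\,dy_{t}
+\frac12\int_{0}^{\gamma}Q_{t}e^{\im y_{t}}\,d\langle y\rangle_{t}.
$$
The $L_{1}$-norms of these terms are at most $\varepsilon$,
$\varepsilon R^{1/2}$, and $\varepsilon R/2$. The lemma is proved.

The next lemma gives the upper bounds in Theorems
\ref{measurable}, \ref{stopping} (i), and \ref{choice}.

\begin{lemma}\label{blind}
For each $\varepsilon>0$ there is $\bbeta^{0}\in\bB^{m}\cap\bB^{s}$ such
that, for all $\alpha_{\cdot}\in\frA$ and stopping times
$\gamma\leq\tau$, with $\beta_{\cdot}=\bbeta^{0}(\alpha_{\cdot})$,
$$
E\int_{0}^{\gamma}f^{\alpha_{t}\beta_{t}}(x_{t})\,dt\leq
E\gamma+\varepsilon.
$$
\end{lemma}

Proof. For $a\in\bZ^{2}$ let $\ell^{a}_{t}=\int_{0}^{t}I_{\alpha_{u}=a}\,du$.
Choose $N_{a}>0$ with $\sum_{a}6(1+|a|^{2})/N_{a}\leq\varepsilon$, and put
$\beta_{t}=\exp(\im N_{a}\ell^{a}_{t})$ when $\alpha_{t}=a$. This strategy
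is clearly in $\bB^{s}$. It is in $\bB^{m}$ because $\ell^{a}_{t}$ is
continuous on $\frA_{0}\times[0,\infty)$ and $I_{\alpha_{t}=a}$ is its
derivative for almost all $t$. The integrals of
$q_{t}=I_{\alpha_{t}=a}\bar\beta_{t}$ over intervals $[0,t]$ are bounded by
$2/N_{a}$. It remains to apply Lemma \ref{parts} with $y_{t}=a\cdot x_{t}$
and to sum over $a$. The lemma is proved.

Next we construct controls of the first player which tell two close
trajectories apart. A continuous planar martingale $z=(z^{(1)},z^{(2)})$
is \emph{conformal with clock} $C$ if
$\langle z^{(1)}\rangle=\langle z^{(2)}\rangle=C$ and
$\langle z^{(1)},z^{(2)}\rangle=0$. If $z_{0}=0$, then $z_{t}=W_{C_{t}}$
for a planar Wiener process $W$ on an extension of the probability space
(see Section V.2 of \cite{RY}).

\begin{lemma}\label{periodic}
There are nonrandom $\bZ^{2}$-valued step functions $a^{n}_{t}$,
$n\geq1$, with the following property. Let $x'_{t}$ and $x''_{t}$ be
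planar Wiener processes relative to one filtration, with the same
(possibly random) starting point, and let $z=x'-x''$ be conformal with
clock $C$. Then, for $0\leq t_{1}\leq t_{2}\leq1$ and $m<n$,
\begin{equation}\label{same}
EI_{C_{t_{1}}\geq1/n}\Big|\int_{t_{1}}^{t_{2}}
e^{\im a^{n}_{t}\cdot z_{t}}\,dt\Big|\leq\frac1n,
\end{equation}
\begin{equation}\label{different}
E\Big|\int_{t_{1}}^{t_{2}}
e^{\im(a^{n}_{t}\cdot x'_{t}-a^{m}_{t}\cdot x''_{t})}\,dt\Big|\leq\frac1n.
\end{equation}
\end{lemma}

Proof. Let $\cK_{M}(z)$ be the average of $e^{\im a\cdot z}$ over
$a\in\{1,\dots,M\}^{2}$. Then $|\cK_{M}|\leq1$, and $\cK_{M}\to0$
uniformly on compact sets disjoint from $2\pi\bZ^{2}$. A planar Wiener
process $W$ does not visit this lattice at positive times. Also, for
$t>0$ and all $y$,
$$
E|\cK_{M}(y+W_{t})|^{2}\leq M^{-2}\sum_{a\in\bZ^{2}}e^{-|a|^{2}t/2}.
$$
By dominated convergence there are $M_{1}<M_{2}<\dots$ such that
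\begin{equation}\label{kernel}
E\sup_{1/n\leq t\leq4}|\cK_{M_{n}}(W_{t})|\leq\frac1{2n},\qquad
\sup_{y}E\int_{0}^{1}|\cK_{M_{n}}(y+W_{t})|\,dt\leq\frac1{2n}.
\end{equation}

Choose $\pi_{n}>0$ successively, so that $48M_{n}^{6}\pi_{n}\leq1/(2n)$
and $\pi_{n-1}/M_{n-1}^{2}$ is an integer multiple of $\pi_{n}$. Let
$a^{n}$ have period $\pi_{n}$ and run through $\{1,\dots,M_{n}\}^{2}$ on
$M_{n}^{2}$ equal subintervals of $[0,\pi_{n})$. For $m<n$ the function
$a^{m}$ is constant on each period $[k\pi_{n},(k+1)\pi_{n})$.

The integrand in \eqref{different} differs from
$\cK_{M_{n}}(x'_{t})e^{-\im a^{m}_{t}\cdot x''_{t}}$ by the sum of at most
$M_{n}^{4}$ terms
$$
(I_{a^{n}_{t}=a}-M_{n}^{-2})I_{a^{m}_{t}=a'}\,
e^{\im(a\cdot x'_{t}-a'\cdot x''_{t})},\qquad
a,a'\in\{1,\dots,M_{n}\}^{2}.
$$
The factor in front of the exponential has zero integral over each
period. Apply Lemma \ref{parts} to this factor times $I_{t>t_{1}}$, with
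$R=8M_{n}^{2}$ and $\varepsilon=2\pi_{n}$. We see that the sum
contributes at most $1/(2n)$, and \eqref{different} follows from
\eqref{kernel}.

In the same way, replacing the integrand in \eqref{same} with
$\cK_{M_{n}}(z_{t})$ costs at most $1/(2n)$. Since $z_{t}=W_{C_{t}}$ and
$C_{t}\leq4t$, \eqref{same} also follows from \eqref{kernel}. The lemma is
proved.

\section{The main estimate}\label{est}

Let $\Delta_{k}=(1/(k+1),1/k]$. For a sequence $\mu=(\mu_{k})_{k\geq1}$ of
positive integers put
$$
\sfa^{\mu}_{t}=a^{\mu_{k}}_{t}\quad\text{for }t\in\Delta_{k},\qquad
\sfa^{\mu}_{t}=0\quad\text{for }t>1.
$$
Take positive integers $k_{r}$ and $\nu_{k}$ such that
\begin{equation}\label{growth}
k_{1}\geq2,\qquad k_{r+1}\geq k_{r}^{7},\qquad
\nu_{k}\geq k_{r+4}\quad\text{whenever }k\geq k_{r},
\end{equation}
and set $h_{r}=1/k_{r}$. We consider two situations.

(W) The $\sigma$-field $\cF_{t}$ is generated by $\cF_{0}$ and
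$w_{u}$, $u\leq t$, up to null sets, and $\mu=\nu$.

(R) The basis is the product of an arbitrary basis and the space $\Theta$
of sequences $\theta=(\theta_{k})$ of independent variables uniform on
$[0,1)$. The variable $\theta$ is $\cF_{0}$-measurable, and
$\mu_{k}=\nu_{k}+\lfloor\nu_{k}\theta_{k}\rfloor$.

In both cases $\xi$ is an $\cF_{0}$-measurable point of $\bR^{2}$. In case
(R) we suppose that $\xi$ and $w$ do not depend on $\theta$.

\begin{theorem}\label{key}
In either situation take any $\beta_{\cdot}\in\frB$ and put
$$
x_{t}=\xi+\int_{0}^{t}\beta_{u}\,dw_{u},\qquad
\chi_{t}=e^{\im\sfa^{\mu}_{t}\cdot x_{t}},\qquad
\Phi_{t}=\re\int_{0}^{t}\bar\beta_{u}\chi_{u}\,du.
$$
Then almost surely $\max_{t\leq h_{r}}\Phi_{t}<h_{r+1}$ for infinitely
many $r$.
\end{theorem}

A solution of $dx_{t}=\chi_{t}\,dw_{t}$ would have $\Phi_{t}=t$. Thus the
theorem excludes even very crude approximate solutions.

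Proof. Fix $q\geq1$ and let
$$
\Gamma=\big\{\max_{t\leq h_{r}}\Phi_{t}\geq h_{r+1}
\text{ for all }r\geq q\big\}.
$$
These events increase with $q$, so it suffices to show that
$P(\Gamma)\leq h_{q}$.

\emph{Step 1. Three copies.} Take $j>q$ with $j-q$ even. In case (W) let
$\zeta$ be the path of $w$ on $[0,h_{j}]$, and let $\cG_{j}$ be generated
by $\cF_{0}$ and the increments of $w$ after $h_{j}$. In case (R) let
$\zeta=(\theta_{k})_{k\geq k_{j}}$, and let $\cG_{j}$ be generated by the
first factor of the product and by $\theta_{k}$, $k<k_{j}$. In both cases
$\zeta$ is independent of $\cG_{j}$. Up to null sets, our processes are
nonanticipating measurable functions of $\zeta$ and of the variables
generating $\cG_{j}$. We keep the latter variables and substitute for
$\zeta$ three independent copies $\zeta^{0},\zeta^{1},\zeta^{2}$. The
resulting objects are marked by the superscripts $0,1,2$. Define
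$$
p_{r}=P\Big(\Gamma^{0}\cap\Gamma^{1}\cap\Big\{\int_{0}^{h_{r}}
|\beta^{0}_{u}-\beta^{1}_{u}|^{2}\,du\leq h_{r+1}^{2}/16\Big\}\Big),
$$
$$
R_{r}=\sup_{t\leq h_{r}}EI_{\Gamma^{1}\cap\Gamma^{2}}
\Big|\int_{0}^{t}\chi^{1}_{u}\bar\chi^{2}_{u}\,du\Big|.
$$

The $\cG_{j}$ increase, and every bounded $\cF_{1}$-measurable $\eta$ is
measurable with respect to their completed limit. Hence
$$
E|\eta^{0}-\eta^{1}|^{2}=2E|\eta-E(\eta\mid\cG_{j})|^{2}\to0.
$$
Applying this to $I_{\Gamma}$ and $\beta_{u}$ we get
\begin{equation}\label{limit}
p_{q}\to P(\Gamma)\quad\text{as }j\to\infty.
\end{equation}

\emph{Step 2.} We claim that, for $r\geq q$,
\begin{equation}\label{bessel}
p_{r}^{2}\leq64h_{r+1}^{-4}R_{r}.
\end{equation}
Write $h=h_{r+1}$. Let $t$ run through the positive multiples of $h/4$ not
exceeding $h_{r}$. There are at most $4/h$ of them. For $l=1,2$ put
$$
\Lambda^{l}_{t}=\Gamma^{l}\cap\{\Phi^{l}_{t}\geq3h/4\}\cap
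\Big\{\int_{0}^{h_{r}}|\beta^{0}_{u}-\beta^{l}_{u}|^{2}\,du
\leq h^{2}/16\Big\}.
$$
Since $\Phi$ has Lipschitz constant one, we have
$p_{r}\leq\sum_{t}P(\Lambda^{1}_{t})$.

Fix $t$ and let
$U_{u}=E(I_{\Lambda^{1}_{t}}\chi^{1}_{u}\mid\cG_{j},\zeta^{0})$. On
$\Lambda^{1}_{t}$ we have
$\re\int_{0}^{t}\bar\beta^{0}_{u}\chi^{1}_{u}\,du\geq h/2$. Therefore
$$
\frac h2P(\Lambda^{1}_{t})\leq E\re\int_{0}^{t}\bar\beta^{0}_{u}U_{u}\,du
\leq\Big(E\int_{0}^{t}|U_{u}|^{2}\,du\Big)^{1/2}.
$$
Given $\cG_{j}$ and $\zeta^{0}$, the copies $1$ and $2$ are independent and
identically distributed. Hence
$$
E\int_{0}^{t}|U_{u}|^{2}\,du
=EI_{\Lambda^{1}_{t}\cap\Lambda^{2}_{t}}
\int_{0}^{t}\chi^{1}_{u}\bar\chi^{2}_{u}\,du\leq R_{r}.
$$
Summing over $t$ gives \eqref{bessel}.

\emph{Step 3.} We claim that
\begin{equation}\label{mix}
R_{r}\leq p_{r+2}+2h_{r+2}\quad\text{for }r\leq j-2,\qquad
R_{j}\leq2h_{j+2}.
\end{equation}
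Relative to the joint filtration of the copies, $x^{1}$ and $x^{2}$ are
Wiener processes starting at $\xi$, and $z=x^{1}-x^{2}$ is conformal. Its
clock $C$ grows at the rate $|\beta^{1}-\beta^{2}|^{2}$, except that in case
(W) the rate is $2$ on $[0,h_{j}]$. In both cases
\begin{equation}\label{clock}
C_{t}\geq\frac12\int_{0}^{t}|\beta^{1}_{u}-\beta^{2}_{u}|^{2}\,du.
\end{equation}

The times $u\leq h_{r+2}$ contribute at most $h_{r+2}$ to $R_{r}$. The
other times lie in the intervals $\Delta_{k}$ with $k_{r}\leq k<k_{r+2}$.
For these $k$ we have $\mu^{1}_{k},\mu^{2}_{k}\geq\nu_{k}\geq k_{r+4}$. We
will use that $2k_{r+2}h_{r+4}\leq h_{r+2}$. In case (R), Lemma
\ref{periodic} is applied conditionally on all the copies of $\theta$.

Let $r\leq j-2$. Then $\mu^{1}_{k}=\mu^{2}_{k}$ for the above $k$. By
symmetry and \eqref{clock}, on $\Gamma^{1}\cap\Gamma^{2}$ outside an event
of probability $p_{r+2}$, we have
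$$
C_{h_{r+2}}\geq h_{r+3}^{2}/32\geq h_{r+4}.
$$
On the event $C_{h_{r+2}}\geq h_{r+4}$ each $\Delta_{k}\cap[0,t]$
contributes at most $h_{r+4}$, by \eqref{same}. This proves the first
inequality in \eqref{mix}.

Let $r=j$. In case (W) we have $C_{h_{j+2}}=2h_{j+2}\geq h_{j+4}$, and the
same argument works with no exceptional event. In case (R) the numbers
$\mu^{1}_{k}$ and $\mu^{2}_{k}$ coincide with probability
$1/\nu_{k}\leq h_{j+4}$, and otherwise \eqref{different} applies. So each
$\Delta_{k}\cap[0,t]$ contributes at most $2h_{j+4}$. This proves
\eqref{mix}.

\emph{Step 4.} If $R_{r}\leq3h_{r+2}$, then by \eqref{bessel} and
\eqref{growth}
$$
p_{r}^{2}\leq192h_{r+1}^{3}\leq192h_{r}^{21}\leq h_{r}^{2}.
$$
Together with \eqref{mix} this gives $p_{r}\leq h_{r}$ successively for
$r=j,j-2,\dots,q$. Now \eqref{limit} yields $P(\Gamma)\leq h_{q}$. The
theorem is proved.

\section{Proof of Theorems \protect\ref{measurable} and
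\protect\ref{choice}}\label{secm}

We first reduce the lower bounds to a local statement. Fix $x\in D$,
$\varepsilon>0$, $T'\in(0,\infty)$, and a strategy $\bbeta$. For
$\alpha_{\cdot}\in\frA$ and $\beta_{\cdot}=\bbeta(\alpha_{\cdot})$ put
$$
\rho_{t}(\alpha_{\cdot})=I_{t<\tau}
\re\big(\bar\beta_{t}e^{\im\alpha_{t}\cdot x_{t}}\big).
$$
We consider pairs $(\alpha_{\cdot},S)$ with $0\leq S\leq T'$. In this
section $\bbeta\in\bB$ and both members of a pair are nonrandom. In
Section \ref{secs} we will have $\bbeta\in\bB^{s}$, arbitrary
$\alpha_{\cdot}\in\frA$, and a stopping time $S$. The next lemma covers
both cases.

Call a pair \emph{admissible} if
$$
E\int_{0}^{S}(\rho_{t}(\alpha_{\cdot})-\varepsilon)\,dt\leq0.
$$
Say that $(\alpha'_{\cdot},S')$ \emph{extends} $(\alpha_{\cdot},S)$ if
$S'\geq S$ and $\alpha'_{t}=\alpha_{t}$ for $t\leq S$. In that case
$\rho_{t}(\alpha'_{\cdot})=\rho_{t}(\alpha_{\cdot})$ a.e. on $\{t\leq S\}$,
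by \eqref{na}.

\begin{lemma}\label{exhaust}
Suppose that each admissible pair with $ES<T'$ has an admissible
extension with $ES'>ES$. Then some pair $(\alpha_{\cdot},T')$ is
admissible, and for this control
\begin{equation}\label{lower}
E\int_{0}^{\tau\wedge T'}f^{\alpha_{t}\beta_{t}}(x_{t})\,dt
\geq E(\tau\wedge T')-\varepsilon T'.
\end{equation}
\end{lemma}

Proof. Start with $S_{1}=0$. Let $(\alpha^{n+1}_{\cdot},S_{n+1})$ be an
admissible extension of $(\alpha^{n}_{\cdot},S_{n})$ for which $ES_{n+1}$
is within $1/n$ of the supremum over all such extensions. Let
$S=\lim S_{n}$, and let $\alpha_{\cdot}$ agree with $\alpha^{n}_{\cdot}$ on
$[0,S_{n}]$ for each $n$. By dominated convergence $(\alpha_{\cdot},S)$ is
admissible. Any admissible extension of it extends each
$(\alpha^{n}_{\cdot},S_{n})$, so it has $ES'\leq ES_{n+1}+1/n$ for all $n$.
Hence $S=T'$ (a.s.). Finally, \eqref{lower} is a restatement of
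admissibility. The lemma is proved.

Theorem \ref{key} does not by itself provide the extensions, because the
second player can make each of her infinitely many failures improbable.
This is exactly what she does in Section \ref{sel}. The next lemma will
show that she cannot arrange this measurably.

For an infinite set $X=\{n_{0}<n_{1}<\dots\}$ of positive integers put
$X^{(i)}=\{n_{i},n_{i+1},\dots\}$. Sets are given the product topology of
their indicators. The Galvin--Prikry theorem \cite{GP} says that (RP)
holds for Borel partitions.

\begin{lemma}\label{ramsey}
Let $e(X)$ take values in the unit ball of a real Hilbert space, and let
the functions $\kappa_{l}(X)=(e(X),e(X^{(l)}))$, $l\geq0$, be Borel. Then
there are $X$ and integers $0=i_{1}<i_{2}<\dots$ such that
\begin{equation}\label{sparse}
n_{0}\geq2,\qquad n_{i+1}\geq n_{i}^{7},\qquad n_{i_{r}}\geq i_{r+4},
\end{equation}
and the averages $Z_{r}$ of $e(X^{(i)})$ over $i_{r}\leq i<i_{r+1}$ satisfy
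$$
\sum_{r}\|Z_{r+1}-Z_{r}\|<\infty.
$$
Under {\rm(RP)} the functions $\kappa_{l}$ may be arbitrary.
\end{lemma}

Proof. Partitioning the ranges of the $\kappa_{l}$, we find infinite sets
$Y_{1}\supset Y_{2}\supset\dots$ such that, for $l\leq m$, the oscillation
of $\kappa_{l}$ over the infinite subsets of $Y_{m}$ is at most $1/m$.
Hence there are numbers $\kappa(l)$ such that
\begin{equation}\label{gram}
\big|(e(X^{(i)}),e(X^{(i+l)}))-\kappa(l)\big|\leq1/m
\quad\text{if }X^{(i)}\subset Y_{m},\ l\leq m.
\end{equation}
The kernel $\kappa(|i-i'|)$ is a limit of Gram kernels. So it is the
covariance of a stationary sequence in a Hilbert space. By von Neumann's
ergodic theorem there are integers $L_{r}\geq1$ such that every average of
$L_{r}$ consecutive terms of this sequence is within $2^{-r}$ of one fixed
vector.

Put $i_{r+1}=i_{r}+L_{r}$ and $m_{r}=\max(4^{r},i_{r+2})$. For
$i_{r}\leq i<i_{r+1}$ choose $n_{i}\in Y_{m_{r}}$ successively, so large
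that \eqref{sparse} holds. Then $X^{(i)}\subset Y_{m_{r}}$ for
$i\geq i_{r}$. The absolute values of the coefficients of the $e(X^{(i)})$
in $Z_{r+1}-Z_{r}$ add up to $2$. Therefore \eqref{gram} gives
$$
\|Z_{r+1}-Z_{r}\|^{2}\leq(2\cdot2^{-r})^{2}+4/m_{r}\leq8\cdot4^{-r}.
$$
The lemma is proved.

{\bf Proof of Theorem \ref{measurable}}. Take $\bbeta\in\bB^{m}$. It
suffices to verify the hypothesis of Lemma \ref{exhaust}. Indeed, $f\geq0$,
so letting $\varepsilon\downarrow0$ and then $T'\to\infty$ in \eqref{lower}
gives the lower bound $E\tau$, and Lemma \ref{blind} gives the upper one.

Let $(\alpha_{\cdot},s)$ be a nonrandom admissible pair with $s<T'$. For
$X=\{n_{0}<n_{1}<\dots\}$ put
$$
\nu_{k}(X)=n_{i+n_{i}}\quad\text{if }n_{i}\leq k<n_{i+1},\qquad
\nu_{k}(X)=1\quad\text{if }k<n_{0}.
$$
Construct $\mu$ from $\nu(X)$ and $\theta\in\Theta$ as in (R). Let
$\alpha^{X\theta}_{t}=\alpha_{t}$ for $t\leq s$, and let
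$\alpha^{X\theta}_{s+t}=\sfa^{\mu}_{t}$ for $t>0$. This is a Borel
$\frA_{0}$-valued function of $(X,\theta)$. Define
$$
e(X)=n_{0}\int_{s}^{s+1/n_{0}}\rho_{t}(\alpha^{X\theta}_{\cdot})\,dt.
$$
Since $\bbeta\in\bB^{m}$, and since stochastic integrals depending
measurably on a parameter have jointly measurable versions (see
\cite{SY}), $e$ has a version measurable in $(X,\omega,\theta)$. It takes
values in $[-1,1]$. Thus Lemma \ref{ramsey} applies in
$L_{2}(\Omega\times\Theta)$. Take $X$ and $i_{r}$ from that lemma. Then
$Z_{r}$ converges almost surely and in the mean to some $Z$.

Observe that $\nu_{k}(X^{(i)})=\nu_{k}(X)$ for $k\geq n_{i}$. Hence the
controls corresponding to $X^{(i)}$ and $X$ agree on $[0,s+1/n_{i}]$. By
\eqref{na}
\begin{equation}\label{shift}
e(X^{(i)})=n_{i}\int_{s}^{s+1/n_{i}}\rho_{t}(\alpha^{X\theta}_{\cdot})\,dt
\quad\text{(a.s.)}.
\end{equation}

Put $k_{r}=n_{i_{r}}$. For $i\geq i_{r}$ we have $i+n_{i}\geq i_{r+4}$, so
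\eqref{growth} holds for $\nu=\nu(X)$. Apply Theorem \ref{key} in case (R),
with time counted from $s$, to $\bbeta(\alpha^{X\theta}_{\cdot})$ and
$\xi=x_{s}$. By \eqref{na}, $\xi$ does not depend on $\theta$. We have
\begin{equation}\label{stopped}
\int_{s}^{s+t}\rho_{u}\,du=\Phi_{t\wedge(\tau-s)^{+}}
\leq\max_{u\leq t}\Phi_{u}.
\end{equation}
So, by \eqref{shift} and \eqref{sparse}, almost surely there are infinitely
many $r$ such that
$$
e(X^{(i)})\leq n_{i}/k_{r+1}\leq k_{r+1}^{-6/7}
\quad\text{for all }i_{r}\leq i<i_{r+1}.
$$
It follows that $Z\leq0$ (a.s.) and $\lim EZ_{r}\leq0$. Therefore
$Ee(X^{(i)})<\varepsilon$ for infinitely many $i$. Take such an $i$ with
$s+1/n_{i}\leq T'$. By \eqref{shift} and Fubini's theorem, for some
$\theta$ the pair $(\alpha^{X\theta}_{\cdot},s+1/n_{i})$ is an admissible
extension of $(\alpha_{\cdot},s)$. The theorem is proved.

{\bf Proof of Theorem \ref{choice}}. Take any $\bbeta\in\bB$ and repeat the
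preceding proof without $\theta$, using $\mu=\nu(X)$ and case (W) of
Theorem \ref{key}. Now $e(X)$ is a well-defined element of $L_{2}(\Omega)$
for each $X$, and under (RP) Lemma \ref{ramsey} needs no measurability in
$X$. The arguments of Sections \ref{aux}--\ref{secm}, including the
stochastic calculus and Hilbert space theory used there, require only
sequences of successive choices. Hence ZF$+$DC$+$(RP) proves $v=E\tau$,
and in particular $v(0)=1/2$. On the other hand, ZFC proves $v(0)=0$ by
Theorem \ref{positive}. Both theories contain ZF$+$DC, and both are
consistent under the stated hypothesis. The theorem is proved.

\section{Proof of Theorem \protect\ref{stopping}}\label{secs}

We use a special case of the existence theorem of Hoover and Perkins
\cite{HP}, which extends work of Keisler. There is a basis (an adapted
Loeb space), with a right-continuous filtration $\{\mathcal L_{t}\}$ and a
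planar Wiener process $w$, which has the following property. For every
continuous adapted $y_{t}$ and every bounded predictable
$\Sigma_{t}(\omega,x)$ continuous in $x$, the equation
\begin{equation}\label{loeb}
x_{t}=y_{t}+\int_{0}^{t}\Sigma_{u}(x_{u})\,dw_{u}
\end{equation}
has a continuous adapted solution on this basis.

For assertion (ii), let $\cF_{t}$ be the completed $\sigma$-field generated
by $w$ up to time $t$ if $t<T$, and let $\cF_{t}=\mathcal L_{t}$ if
$t\geq T$. For assertion (i), put $T=\infty$.

\emph{The lower bound.} Take $\bbeta\in\bB^{s}$ and $T'<T$. We verify the
hypothesis of Lemma \ref{exhaust}. Let $(\alpha_{\cdot},S)$ be admissible
with $ES<T'$. Choose $k_{r}$ and $\nu_{k}$ satisfying \eqref{growth}, with
$k_{1}$ so large that $\Lambda=\{S+h_{1}\leq T'\}$ has positive
probability. Let $\alpha'_{t}=\alpha_{t}$ for $t\leq S$, and let
$\alpha'_{S+t}=\sfa^{\nu}_{t}$ for $t>0$. Put
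$$
\gamma_{r}=h_{r}\wedge\inf\Big\{t:\int_{S}^{S+t}
\rho_{u}(\alpha'_{\cdot})\,du\geq h_{r+1}\Big\},\qquad
\Lambda_{r}=\Lambda\cap\{\gamma_{r}=h_{r}\}.
$$
Then $\gamma_{r}>0$ and
\begin{equation}\label{gain}
EI_{\Lambda}\int_{S}^{S+\gamma_{r}}(\rho_{u}(\alpha'_{\cdot})-\varepsilon)\,du
\leq h_{r+1}-\varepsilon h_{r}P(\Lambda_{r}).
\end{equation}

The process $\bbeta(\alpha'_{\cdot})$, replaced with $1$ after $T'$, is
progressively measurable for the filtration of $w$, and $S$ is a stopping
time of that filtration. Thus case (W) of Theorem \ref{key} applies, with
time counted from $S$. By that theorem and \eqref{stopped}, almost every
point of $\Lambda$ lies in infinitely many $\Lambda_{r}$. Hence
$\sum P(\Lambda_{r})=\infty$, whereas $\sum h_{r+1}/h_{r}<\infty$. So the
right-hand side of \eqref{gain} is negative for some $r$, and
$(\alpha'_{\cdot},S+I_{\Lambda}\gamma_{r})$ is the required extension.
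Letting $\varepsilon\downarrow0$ and $T'\uparrow T$ in \eqref{lower}, and
using Lemma \ref{blind}, we obtain
\begin{equation}\label{uptoT}
\inf_{\bbeta\in\bB^{s}}\sup_{\alpha_{\cdot}\in\frA}
E\int_{0}^{\tau\wedge T}f^{\alpha_{t}\beta_{t}}(x_{t})\,dt=E(\tau\wedge T).
\end{equation}
This proves (i) and the inequality $v^{s}\geq E(\tau\wedge T)$ in (ii).

\emph{The upper bound in} (ii). Fix $x$ and take $\bbeta^{0}$ from Lemma
\ref{blind}. It suffices to find $\bbeta\in\bB^{s}$ which agrees with
$\bbeta^{0}$ for $t<T$ and satisfies
\begin{equation}\label{exact}
\bbeta_{t}(\alpha_{\cdot})=e^{\im\alpha_{t}\cdot x_{t}}
\quad\text{a.e. on }\{t\geq T\}.
\end{equation}
Introduce the stopping times
$$
S(\alpha_{\cdot},\alpha'_{\cdot})=\inf\Big\{t:\int_{0}^{t}
I_{\alpha_{u}\ne\alpha'_{u}}\,du>0\Big\}.
$$
Well-order $\frA$ by $\prec$. We define $\bbeta$ recursively, so that the
responses to any two controls $\alpha_{\cdot},\alpha'_{\cdot}$ agree a.e.
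before $S(\alpha_{\cdot},\alpha'_{\cdot})$. This property implies
$\bbeta\in\bB^{s}$.

Suppose that the responses to all $\alpha'_{\cdot}\prec\alpha_{\cdot}$ have
been defined. The essential supremum $S$ of
$S(\alpha_{\cdot},\alpha'_{\cdot})$ over these controls equals
$\sup_{n}S(\alpha_{\cdot},\alpha^{n}_{\cdot})$ for some sequence
$\alpha^{n}_{\cdot}\prec\alpha_{\cdot}$. (For the first control $S=0$.)
Put $\beta_{t}=\bbeta^{0}_{t}(\alpha_{\cdot})$ for $t<T$. For $T\leq t<S$ put
$\beta_{t}=\bbeta_{t}(\alpha^{n}_{\cdot})$, where $n$ is the least index with
$t<S(\alpha_{\cdot},\alpha^{n}_{\cdot})$. Since
$$
S(\alpha'_{\cdot},\alpha^{n}_{\cdot})\geq
S(\alpha_{\cdot},\alpha'_{\cdot})\wedge S(\alpha_{\cdot},\alpha^{n}_{\cdot}),
$$
we have $\beta_{\cdot}=\bbeta(\alpha'_{\cdot})$ a.e. before
$S(\alpha_{\cdot},\alpha'_{\cdot})$ for each
$\alpha'_{\cdot}\prec\alpha_{\cdot}$. The corresponding trajectories agree
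up to that time. Hence \eqref{exact} holds for $T\leq t<S$.

Let $y_{t}$ be the trajectory constructed so far, stopped at $S\vee T$.
Solve \eqref{loeb} with
$\Sigma_{t}(x)=I_{t>S\vee T}e^{\im\alpha_{t}\cdot x}$, using a predictable
process equal to $\alpha_{\cdot}$ a.e. Put
$\beta_{t}=e^{\im\alpha_{t}\cdot x_{t}}$ for $t\geq S\vee T$. Then
$\bbeta(\alpha_{\cdot}):=\beta_{\cdot}$ belongs to $\frB$ and has all the
required properties. Hence $v^{s}=E(\tau\wedge T)$.

Finally, let $T>0$, $\gamma=\tau\wedge T$, and $\lambda=0$. The law of
$x_{\gamma}$ does not depend on the controls. By \eqref{uptoT} and the
Markov property, for $x\in D$,
$$
V^{s}[v^{s}](x)=E(\tau\wedge T)+Ev^{s}(x_{\gamma})
=E(\tau\wedge2T)>v^{s}(x).
$$
The theorem is proved.

\section{A general selection result}\label{sel}

We return to a general game satisfying Assumption \ref{ass} and fix the
starting point $x\in D$ and $T\in(0,\infty)$. Let $h^{\alpha\beta}(x)$ be a
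Borel function on $A\times B\times D$ with values in $[0,1]$. Suppose that
it is continuous in $\beta$, continuous in $\alpha$ uniformly in $\beta$,
and that
$$
\sup_{\alpha}\inf_{\beta}h^{\alpha\beta}=0\quad\text{a.e. in }D.
$$
For given controls write $h_{t}=I_{t<\tau}h^{\alpha_{t}\beta_{t}}(x_{t})$.

\begin{theorem}\label{selection}
For each $\varepsilon>0$ there is $\bbeta\in\bB$ such that, for all
$\alpha_{\cdot}\in\frA$, with $\beta_{\cdot}=\bbeta(\alpha_{\cdot})$,
\begin{equation}\label{linear}
E\int_{0}^{t}h_{u}\,du\leq\varepsilon t\quad\text{for all }t\leq T.
\end{equation}
\end{theorem}

We need three lemmas.

\begin{lemma}\label{step}
Let $\varphi_{n}$ be Borel functions with
$0\leq\varphi_{n}\leq\bar\varphi\in L_{d}(D)$ and $\inf_{n}\varphi_{n}=0$
a.e. For each $\varepsilon>0$ there are $\eta>0$ and a Borel function
$n(y)$ on $\bR^{d}$ with finitely many values such that the
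$L_{d}(D)$-norm of $\sup_{|y-x|\leq\eta}\varphi_{n(y)}(x)$ is at most
$\varepsilon$.
\end{lemma}

Proof. By dominated convergence $\varphi_{n(x)}(x)$ has small norm for
some Borel $n(x)$ with finitely many values. After a change on a subset of
$D$ of small measure, $n(x)$ is constant on each cube of a fine grid, and
the norm is still small. The supremum then differs from
$\varphi_{n(x)}(x)$ only within distance $\eta$ of the faces of the cubes.
The lemma is proved.

The feedback in the next lemma depends on the whole process
$\alpha_{\cdot}$, including its future.

\begin{lemma}\label{feedback}
For $\alpha_{\cdot}\in\frA$ and $\varepsilon>0$ there are $\eta>0$ and a
Borel function $\sfb:A\times\bR^{d}\to B$ such that, for the trajectory
$x_{t}$ corresponding to $\alpha_{\cdot}$ and any $\beta_{\cdot}\in\frB$,
and for any measurable process $y_{t}$,
$$
E\int_{0}^{\tau\wedge T}I_{|y_{t}-x_{t}|\leq\eta}\,
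h^{\alpha_{t}\,\sfb(\alpha_{t},y_{t})}(x_{t})\,dt\leq\varepsilon.
$$
\end{lemma}

Proof. First let $A$ be complete. By tightness there is a compact
$A'\subset A$ with
$E\int_{0}^{T}I_{\alpha_{t}\notin A'}\,dt\leq\varepsilon/3$. For each $x$,
the modulus of continuity of $h^{\alpha\beta}(x)$ in $\alpha\in A'$, taken
uniformly in $\beta$, tends to zero. By dominated convergence it does so
in $L_{d}(D)$. Thus there are a finite set $A''\subset A'$, a Borel mapping
$\pi:A\to A''$, and a function $\varphi$ with
$N\|\varphi\|_{L_{d}(D)}\leq\varepsilon/3$ such that
$$
h^{\alpha\beta}\leq h^{\pi(\alpha)\beta}+\varphi
\quad\text{for }\alpha\in A',\ \beta\in B.
$$
Here $N$ is from \eqref{kr}. For each $\alpha\in A''$ apply Lemma
\ref{step} to the functions $h^{\alpha\beta}$, with $\beta$ in a countable
dense subset of $B$, and with accuracy $\varepsilon/(3N|A''|)$. This
defines $\sfb(\alpha,\cdot)$ for $\alpha\in A''$. Take the least of the
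resulting $\eta$ and put $\sfb(\alpha,y)=\sfb(\pi(\alpha),y)$, where we may
assume that $\pi$ fixes $A''$. The assertion follows from \eqref{kr}.

In general, replace $A$ with the set $A^{*}$ of those points of its
completion at which, for every $x\in D$, $h^{\alpha\beta}(x)$ has a limit in
$\alpha$ that is uniform in $\beta$. Then $A\subset A^{*}$, and $h$ extends
to $A^{*}$ with the same properties. The Cauchy criterion can be tested on
countable dense sets, so the complement of $A^{*}$ is a projection of a
Borel set. Hence $A^{*}$ is universally measurable and finite Borel
measures on it are tight, which is all we used. The lemma is proved.

\begin{lemma}\label{continue}
Let $\alpha_{\cdot}\in\frA$, $\beta^{\circ}_{\cdot}\in\frB$, $s\in[0,T)$, and
$\varepsilon\in(0,1)$. Then there is $\beta_{\cdot}\in\frB$, equal to
$\beta^{\circ}_{\cdot}$ on $[0,s]$, such that
$$
E\int_{s}^{t}h_{u}\,du\leq5\varepsilon(t-s)\quad\text{for all }t\in[s,T].
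$$
\end{lemma}

Proof. The control $\alpha_{\cdot}$ is fixed throughout. For $k\geq0$ let
$t_{k}=s+2^{-k}(T-s)$ and $I_{k}=(t_{k+1},t_{k}]$. Take $\sfb_{k}$ and
$\eta_{k}$ from Lemma \ref{feedback}, with $\varepsilon|I_{k}|$ in place of
$\varepsilon$. We may assume that the $\eta_{k}$ decrease. Split each
$I_{k}$ into finitely many intervals, and let $\kappa(t)$ be the left end
of the one containing $t$. Since $\sigma$ and $b$ are bounded, we can do
this so that, for all controls,
\begin{equation}\label{incr}
P(|x_{t}-x_{\kappa(t)}|>\eta_{k}/2)\leq\varepsilon,\quad t\in I_{k}.
\end{equation}

If two elements of $\frB$ agree outside $(s,s']$, then by Gronwall's
inequality their trajectories satisfy
$E\sup_{t\leq T}|x'_{t}-x''_{t}|^{2}\leq N(s'-s)$. We can therefore choose
$0=k_{0}<k_{1}<\dots$, with $s_{j}:=t_{k_{j}}$, so that
\begin{equation}\label{forget}
P\big(\sup_{t\leq T}|x'_{t}-x''_{t}|>\eta_{k_{j}}/2\big)\leq\varepsilon2^{-j}
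\end{equation}
whenever the two controls agree outside $(s,s_{j+1}]$.

For $j\geq0$ define a control $\beta^{j}_{\cdot}$ and its trajectory
$x^{j}_{\cdot}$, in finitely many steps, by
$$
\beta^{j}_{t}=\sfb_{k}(\alpha_{t},x^{j}_{\kappa(t)})
\quad\text{for }t\in I_{k},\ k<k_{j},\qquad
\beta^{j}_{t}=\beta^{\circ}_{t}\quad\text{for }t\notin(s_{j},T].
$$
We paste these controls together at random. Let $\Lambda_{j}$ be an event
of probability $\varepsilon$ determined by $w_{s_{j+1}}-w_{s_{j+2}}$. These
events are independent, so
$$
j(i)=\min\{j\geq i:\Lambda_{j}\text{ occurs}\}
$$
is finite (a.s.). It is also $\cF_{s_{i+1}}$-measurable. Put
$\beta_{t}=\beta^{j(i)}_{t}$ on $(s_{i+1},s_{i}]$, and
$\beta_{t}=\beta^{\circ}_{t}$ outside $(s,T]$. Then $\beta_{\cdot}\in\frB$.

Let $\tilde\beta^{j}_{\cdot}$ equal $\beta_{\cdot}$ up to $s_{j+1}$ and
$\beta^{j}_{\cdot}$ afterwards, and let $\tilde x^{j}_{\cdot}$ be its
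trajectory. Estimate \eqref{forget} applies to $\tilde x^{j}$ and $x^{j}$.
On $\{j(i)=j\}$ we have $j(i')=j$ for $i\leq i'\leq j$. Hence on this event
$\beta=\tilde\beta^{j}$ on $[0,s_{i}]$ and, by local uniqueness,
$x=\tilde x^{j}$ there.

Now let $t\in I_{k}\subset(s_{i+1},s_{i}]$ and put
$y_{t}=x^{j(i)}_{\kappa(t)}$. The event $j(i)=i$ has probability
$\varepsilon$. If $j(i)=j>i$, then $k<k_{j}$, so that
$\beta_{t}=\sfb_{k}(\alpha_{t},y_{t})$ and $\eta_{k_{j}}\leq\eta_{k}$. By
\eqref{forget},
$$
P\big(j(i)>i,\ |y_{t}-x_{\kappa(t)}|>\eta_{k}/2\big)
\leq\sum_{j>i}\varepsilon2^{-j}\leq\varepsilon.
$$
Together with \eqref{incr} this shows that, with probability at least
$1-3\varepsilon$, we have both $\beta_{t}=\sfb_{k}(\alpha_{t},y_{t})$ and
$|y_{t}-x_{t}|\leq\eta_{k}$. By the choice of the $\sfb_{k}$,
$$
E\int_{s}^{t}h_{u}\,du\leq3\varepsilon(t-s)
+\varepsilon\sum_{k:\,t_{k+1}<t}|I_{k}|\leq5\varepsilon(t-s).
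$$
The lemma is proved.

{\bf Proof of Theorem \ref{selection}}. After time $T$ all responses will
equal one fixed element of $B$. Let $s(\alpha_{\cdot},\alpha'_{\cdot})$ be
the largest constant $t\leq T$ such that the two controls agree a.e. on
$\Omega\times[0,t]$. Well-order $\frA$. Suppose that the responses to all
$\alpha'_{\cdot}\prec\alpha_{\cdot}$ have been defined and satisfy
\eqref{na} and \eqref{linear}. Let $s$ be the supremum of
$s(\alpha_{\cdot},\alpha'_{\cdot})$ over these controls ($s=0$ if there are
none).

If $s>0$, take $\alpha^{n}_{\cdot}\prec\alpha_{\cdot}$ with
$s(\alpha_{\cdot},\alpha^{n}_{\cdot})\uparrow s$. By \eqref{na} the
processes $\bbeta(\alpha^{n}_{\cdot})$, restricted to
$[0,s(\alpha_{\cdot},\alpha^{n}_{\cdot})]$, are consistent. They define a
control $\beta^{\circ}_{\cdot}$ on $[0,s]$ which agrees a.e. with
$\bbeta(\alpha'_{\cdot})$ on $[0,s(\alpha_{\cdot},\alpha'_{\cdot})]$ for each
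$\alpha'_{\cdot}\prec\alpha_{\cdot}$. It satisfies \eqref{linear} for $t<s$,
and hence for $t=s$.

If $s<T$, continue it by Lemma \ref{continue}, with $\varepsilon/5$ in
place of $\varepsilon$ (we may assume $\varepsilon<1$). Call the result
$\bbeta(\alpha_{\cdot})$. Both \eqref{na} and \eqref{linear} are preserved,
and the recursion defines $\bbeta$ on all of $\frA$. The theorem is proved.

\section{Proof of Theorem \protect\ref{positive}}\label{secp}

In the next two lemmas $D\in C^{2}$, $g$ is smooth, and $c$ and $f$ are
bounded. For $u\in W^{2}_{d}(D)\cap C(\bar D)$ put
$$
F^{\alpha\beta}=L^{\alpha\beta}u+f^{\alpha\beta},\qquad
\bar F=\sup_{\alpha,\beta}|F^{\alpha\beta}|\in L_{d}(D).
$$
It\^o's formula for Sobolev functions (Section 2.10 of \cite{Kr77}) gives
\begin{equation}\label{ito}
J^{\alpha_{\cdot}\beta_{\cdot}}[u](x)=u(x)+E\int_{0}^{\gamma}
F^{\alpha_{t}\beta_{t}}(x_{t})e^{-\phi_{t}-\psi_{t}}\,dt.
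\end{equation}
Also, since
$e^{-\psi_{\gamma}}+\int_{0}^{\gamma}\lambda_{t}e^{-\psi_{t}}\,dt=1$, the
mappings $J^{\alpha_{\cdot}\beta_{\cdot}}$ and $V$ do not increase distances
in the supremum norm.

\begin{lemma}\label{verify}
If $H[u]\leq0$ a.e. in $D$, then $V[u]\leq u$. If $H[u]\geq0$ a.e. in $D$,
then $V[u]\geq u$.
\end{lemma}

Proof. If $0\leq\xi_{t}\leq\bar F(x_{t})$ for $t<\tau$, then by \eqref{kr},
for $R\geq1$ and $T>0$,
\begin{equation}\label{cut}
E\int_{0}^{\tau}\xi_{t}\,dt\leq RE\int_{0}^{\tau\wedge T}(\xi_{t}\wedge1)\,dt
+N\|\bar FI_{\bar F>R}\|_{L_{d}(D)}+NR/T.
\end{equation}

Let $H[u]\leq0$. Theorem \ref{selection} applies to $h=F^{+}\wedge1$. Choose
$R$, then $T$, and then $\varepsilon$ in that theorem. By \eqref{cut}, some
$\bbeta\in\bB$ makes
$E\int_{0}^{\tau}(F^{\alpha_{t}\beta_{t}})^{+}(x_{t})\,dt$ as small as we
like, uniformly in $\alpha_{\cdot}$. The first assertion follows from
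\eqref{ito}.

Let $H[u]\geq0$. The infimum of
$\varphi^{\alpha}=\sup_{\beta}(F^{\alpha\beta})^{-}$ over a countable dense
subset of $A$ is zero a.e. Lemma \ref{step} gives $\eta>0$ and an
$A$-valued Borel function $\sfa(y)$ for which
$\sup_{|y-x|\leq\eta}\varphi^{\sfa(y)}(x)$ has norm at most $\varepsilon$.
Given $\bbeta\in\bB$, define
$\alpha_{t}=\sfa(x_{\lfloor nt\rfloor/n})$ successively on the intervals
$[k/n,(k+1)/n)$, with $\beta_{\cdot}=\bbeta(\alpha_{\cdot})$. This is
consistent by \eqref{na}. Then
$$
E\int_{0}^{\tau}(F^{\alpha_{t}\beta_{t}})^{-}(x_{t})\,dt\leq N\varepsilon
+E\int_{0}^{\tau}\bar F(x_{t})
I_{|x_{t}-x_{\lfloor nt\rfloor/n}|>\eta}\,dt.
$$
By \eqref{cut} the last term tends to zero as $n\to\infty$. The second
assertion follows from \eqref{ito}. The lemma is proved.

We now use Theorems 1.1 and 1.3 of \cite{Kr12}, which need only
measurability of $H$ in $x$. They provide a uniformly elliptic operator
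$P[u]$, independent of $x$, convex, and positive homogeneous, such that for
$K\geq0$ the equations
$$
\max(H[u_{K}],P[u_{K}]-K)=0,\qquad
\min(H[u_{-K}],K-P[-u_{-K}])=0
$$
have solutions in $W^{2}_{d}(D)\cap C(\bar D)$ equal to $g$ on $\partial D$.
These solutions are bounded in a H\"older norm on $\bar D$, uniformly in
$K$. Along a subsequence, $u_{K}\to\hat u$ and $u_{-K}\to\check u$
uniformly.

The following is a case of the uniqueness theorem of \cite{JS}. We include
a proof to make clear that \eqref{U} plays no role.

\begin{lemma}\label{compare}
We have $\hat u\leq\check u$.
\end{lemma}

Proof. We use three facts from Sections 2 and 3 of \cite{CCKS} about
uniformly elliptic equations. First, $W^{2}_{d}$-solutions are
$L_{d}$-viscosity solutions. Second, the latter are stable under uniform
convergence if the operators have common structure constants and converge
in $L_{d}$ on $W^{2}_{d}$ test functions. Third, they are twice
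differentiable and satisfy the equation almost everywhere. Thus $\hat u$
and $\check u$ solve $H=0$ both in the $L_{d}$-viscosity sense and a.e.

Put $z=\hat u-\check u$ and $\cP[u]=\sup_{a}\tr(aD^{2}u)+K_{0}|Du|$, where
$a$ runs through the symmetric matrices with eigenvalues in
$[\delta,\delta^{-1}]$. Subtracting the equations gives
\begin{equation}\label{ae}
\cP[z]\geq0\quad\text{a.e. on }\{z>0\}.
\end{equation}

Let $H_{0}$ be $H$ with $c$ and $f$ replaced by zero. It is continuous, and
$H_{0}[\hat u]\geq-N$ and $H_{0}[\check u]\leq N$ in the usual viscosity
sense. Suppose that $z-\varphi$, with $\varphi$ smooth, has a strict local
maximum at $x_{0}\in D$. Apply Theorem 3.2 of \cite{CIL} at the nearby
maximum points $(x_{n},y_{n})$ of
$\hat u(x)-\varphi(x)-\check u(y)-n|x-y|^{2}/2$. Since $\sigma$ and $b$ are
Lipschitz, subtraction of the two inequalities gives
$$
\cP[\varphi](x_{n})\geq-2N-N'n|x_{n}-y_{n}|^{2},
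$$
and the last term tends to zero. So $\cP[z]\geq-2N$ in the viscosity sense.

Suppose that $m=\max z>0$. Take a smooth $\Psi$ with $\cP[-\Psi]\leq-1$ in
$D$ (a multiple of an exponential will do), and put $z'=z+\varepsilon\Psi$.
Let $\Gamma$ be the set of maximum points in $\bar D$ of the functions
$z'-p\cdot x$, $|p|\leq r$. Choose $\varepsilon$ and $r<\varepsilon/K_{0}$ so
small that $\Gamma\subset\{z>m/2\}$.

We claim that $|\Gamma|>0$. Let $z_{n}$ be sup-convolutions of $z'$
converging to it uniformly, and define $\Gamma_{n}$ from $z_{n}$ in the same
way. For large $n$ the semiconvex function $z_{n}$ satisfies
$\cP[z_{n}]\geq-2N$ and $D^{2}z_{n}\leq0$ a.e. on $\Gamma_{n}$. Hence
$D^{2}z_{n}$ is bounded there, uniformly in $n$. Since $Dz_{n}$ maps
$\Gamma_{n}$ onto $\{|p|\leq r\}$, the area formula bounds $|\Gamma_{n}|$
away from zero. A point lying in infinitely many $\Gamma_{n}$ lies in
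$\Gamma$, and the claim follows.

Almost everywhere on $\Gamma$ we have $\cP[z']\leq K_{0}r<\varepsilon$,
whereas \eqref{ae} gives $\cP[z']\geq\varepsilon$. This contradiction
proves the lemma.

{\bf Proof of Theorem \ref{positive}}. First keep the additional
assumptions made at the beginning of this section. By Lemma \ref{verify},
$$
V[u_{K}]\leq u_{K},\qquad V[u_{-K}]\geq u_{-K}.
$$
For $\gamma=\tau$ and $\lambda=0$ this reads $u_{-K}\leq v\leq u_{K}$. Hence
$v=\hat u=\check u$ by Lemma \ref{compare}. In particular $v$ is
continuous, and passing to the limit for arbitrary $\gamma$ and $\lambda$
gives $V[v]=v$. The inequalities $u_{-K}\leq v\leq u_{K}$ hold, with the same
$u_{\pm K}$, for any other game with the same $H$, $D$, and $g$ and with
bounded $c$ and $f$. So that game has the same value.

In the general case take smooth domains $D_{n}\uparrow D$ with
$\bar D_{n}\subset D$, and smooth $g_{n}$ converging to $g$ uniformly on
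$\bar D$. Let $c_{n}$ and $f_{n}$ be the truncations of $c$ and $f$ at the
levels $\pm n$. Let $\tau_{n}$ be the exit time from $D_{n}$, and let
$v_{n}$ be the value for these data. Construct $J_{n}$ and $V_{n}$ from
$c_{n}$, $f_{n}$, $\gamma\wedge\tau_{n}$, and $\lambda$.

For smooth $u$, formula \eqref{ito} holds for both games. By \eqref{kr} and
the Cauchy--Schwarz inequality,
$$
|J[u]-J_{n}[u]|\leq E\int_{\tau_{n}}^{\tau}\bar F(x_{t})e^{-\phi_{t}}\,dt
+N\big\|\sup_{\alpha,\beta}(|f-f_{n}|+|c-c_{n}|)\big\|_{L_{d}(D)},
$$
where $N$ depends on $u$. The last term tends to zero by Assumption
\ref{ass} (iii). By It\^o's formula for $G$, the first term is at most
$$
R\sup_{\bar D\setminus D_{n}}G+N\|\bar FI_{\bar F>R}\|_{L_{d}(D)}
$$
for any $R$. Hence $J_{n}[u]\to J[u]$ uniformly in $x\in\bar D$, the
controls, $\gamma$, and $\lambda$. By uniform approximation the same is true
for every $u\in C(\bar D)$.

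With $\gamma=\tau$, $\lambda=0$, and $u=g$, we conclude that $v_{n}\to v$
uniformly on $\bar D$. Thus $v$ is continuous, since $v=g$ outside $D$.
Then $V_{n}[v_{n}]=v_{n}$ gives $V[v]=v$. If $c$ and $f$ are bounded, there
is no truncation for large $n$, so $v_{n}$ is determined by $H$, $D_{n}$,
and $g_{n}$. This gives the last assertion. The theorem is proved.

\begin{remark}\label{underU}
Here is why $v=v^{m}=v^{s}$ under \eqref{U}. In that case, for each
$\varepsilon>0$, mollification of $c$, $f$, and $u$ produces a family
$\tilde F^{\alpha\beta}$, equicontinuous in $x$, for which
$\varphi=\sup_{\alpha,\beta}|F^{\alpha\beta}-\tilde F^{\alpha\beta}|$ has
$L_{d}(D)$-norm at most $\varepsilon$. This property survives truncation of
$c$ and $f$. Let $\sfb(\alpha,y)$ be a Borel $\varepsilon$-minimizer of
$\tilde F^{\alpha\beta}(y)$ over a countable dense subset of $B$. If
$H[u]\leq0$, then there is $\eta>0$ such that
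$$
F^{\alpha\,\sfb(\alpha,y)}(x)\leq2\varphi(x)+3\varepsilon
$$
for almost all $x$, all $\alpha$, and $|y-x|\leq\eta$. Hence, in Lemma
\ref{verify}, the strategies of Theorem \ref{selection} can be replaced
with the strategies $\sfb(\alpha_{t},x_{\lfloor nt\rfloor/n})$ used in
\cite{Kr1}, and these belong to $\bB^{m}\cap\bB^{s}$.
\end{remark}

\end{document}
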